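# Sharp Depth–Width Laws for Arithmetic-Mean μP: Learning-Rate Scales for CNNs and ResNets at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic-mean μP (AM-μP) selects the learning rate $\eta^\star$ at which the one-step pre-activation update has unit second moment on average over the layers. Zhang et al. (2025) introduced this criterion and proposed the law $\eta^\star\propto L^{-3/2}$ for CNNs and ResNets of depth $L$. We determine $\eta^\star$ with no independence or infinite-width approximation. For circularly padded ReLU CNNs with $C$ channels, we prove that $\eta^\star=\Theta\big(L^{-1/2}\min(L,C)^{-1}(1+5/C)^{-L/2}\big)$ uniformly in depth and width. The $-3/2$ law therefore holds exactly when $L=O(C)$. For $L=o(C)$ we compute its constant, which depends on the kernel, the resolution and the head. With zero padding and enough channels, $\eta^\star$ grows exponentially in depth. For ResNets with $m$-layer branches and depth-scaled initialization, the branch learning rate is $\Theta(L^{m-2})$ at every width, which disproves the proposed ResNet law.

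## 1 Introduction

A learning rate tuned at one depth is rarely right at another. Maximal-update arguments predict the change by asking how far one gradient step moves the hidden features. For ReLU MLPs with bounded depth-to-width ratio, they give the scale $L^{-3/2}$ (Jelassi et al., 2023). Zhang et al. (2025) proposed the same scale for CNNs and ResNets, with a universal CNN constant and small corrections for width and padding.

**What has to be computed.** Their derivation shows that overlaps between parameter derivatives are preserved in mean from layer to layer. The update, however, is a second moment of these overlaps, and its growth is asserted rather than derived. We treat the overlap as a martingale and compute its quadratic variation. In a CNN this requires control of the ReLU gates at different positions, which weight sharing couples.

**Main results.** *CNNs.* With circular padding and $C$ channels,
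$$
\eta^\star\asymp\frac{(1+5/C)^{-L/2}}{\sqrt L\,\min(L,C)}\qquad\text{for all }L,C\ge2 .
$$
Let $k$ be the number of kernel entries and $N$ the number of positions. With global average pooling, as $L\to\infty$ and $L/C\to0$,
$$
\eta^\star\sim\frac Nk\sqrt{\frac{2688}{2N^2+17N+93}}\;L^{-3/2}.
$$

*ResNets.* If each branch has $m$ layers of variance $c/(L\cdot\text{fan-in})$, then $\eta^\star\asymp L^{m-2}$ with a frozen stem. With a trained stem, $\eta^\star\asymp\min(1,L^{m-2})$.

**Contributions.**

- **A law for all depths and widths.** Theorem 1 proves the CNN exponent, finds its exact range of validity, and gives matching bounds outside that range.
- **The exact constant.** Theorem 2 needs only $L/C\to0$, a condition that does not require taking the width to infinity first.
- **Padding and residual blocks.** Theorems 3 and 4 replace the proposed boundary correction and ResNet exponent by two-sided estimates.

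**Organization.** Section 2 reviews earlier work. Sections 3.1 and 3.2 fix the model, and Sections 3.3 and 3.4 state the results. Appendices A–C contain the proofs. Appendix D treats other losses and mini-batches.

## 2 Related Work

### 2.1 Maximal-Update Learning Rates and Depth

The μP approach to learning-rate transfer is due to Yang et al. (2022). Jelassi et al. (2023) obtained cubic growth of the update for MLPs with bounded depth-to-width ratio, leaving the constant unspecified. Chen et al. (2024) gave rules for general topologies. AM-μP and the overlap formulation that we use come from Zhang et al. (2025), who build on Jelassi et al. Wu et al. (2026) restate the CNN and ResNet laws and add Transformers. Zhang et al. (2026) treat computation graphs, taking the cubic update budget as a hypothesis. Theorem 4 shows that their residual-chain law cannot hold unconditionally.

### 2.2 Finite Width and Correlations in Deep ReLU Networks

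The factor $1+5/C$ and the sign-symmetry argument behind it are known for MLPs (Hanin, 2018; Hanin and Nica, 2020; Seleznova and Kutyniok, 2022). For CNNs, Matveev et al. (2026) found numerically, with tanh activations, that $L/C$ governs tangent-kernel fluctuations at criticality, and they ask for a theory.

At infinite width, angles between ReLU features decay as $3\pi/\ell$. The off-diagonal tangent kernel then approaches a quarter of the diagonal (Hayou et al., 2019; Xiao et al., 2020). Jakub and Nica (2023) and Li and Nica (2024) study these angles in finite MLPs. We prove the versions needed for positions in a finite CNN.

### 2.3 Scaling of Residual Networks

For one-layer branches at infinite width, depth-μP (Yang et al., 2023; Bordelon et al., 2024) corresponds to $\eta\asymp L^{-1}$ in the present coordinates. Chizat and Netrapalli (2024) recover this for linear ResNets by pairing the feature update with the backward pass. Our lower bounds adapt that pairing. Thus the exponent $-1$ is not new. Theorem 4 adds two-sided AM-μP bounds at every finite width, for convolutional ReLU branches of any fixed length.

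## 3 Methods

### 3.1 Preliminaries: The AM-μP Regime

Let $\Delta z^{\ell}$ be the linearized change of the pre-activations $z^\ell$ after one gradient step on one input. Let $|\cdot|$ denote the root mean square over channels and positions. Following Zhang et al. (2025), define
$$
S_\ell=\mathbb E|\Delta z^{\ell}|^2,\qquad \bar S=\frac1L\sum_{\ell=1}^LS_\ell,\qquad \bar S(\eta^\star)=1 .
$$

**Head and loss.** If $a$ is the last feature map, the output at position $p$ is $f_p=C^{-1}\sum_jg_ja_{j,p}$, with independent standard Gaussians $g_j$. This is the μP output scale. The loss is
$$
\mathcal L=-\operatorname{avg}_p\,y_pf_p ,
$$
where $\operatorname{avg}$ is the uniform average over positions. This is the label part of the squared loss, which is the part retained by Jelassi et al. and Zhang et al. Appendix D covers the full squared loss and cross-entropy.

The labels are centered, have unit variance, and are independent of the weights. We assume that $R_{pr}=\mathbb E[y_py_r]$ depends only on $p-r$, and that $\bar R=\operatorname{avg}_{p,r}R_{pr}>0$. There are two main cases:

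- **Independent labels at each position**, as in the derivation of Zhang et al.: $\bar R=1/N$.
- **Global average pooling** with one label, as in their experiments: $\bar R=1$.

### 3.2 Structural Assumptions

**CNNs.** Positions form a discrete torus $\Lambda$ of any dimension, with $N$ sites. The kernel $\mathcal K$ has $k$ offsets, and their differences generate $\Lambda$. This holds for the usual $3\times3$ kernel. The case $N=k=1$ is an MLP.

The input $x$ has $C_0$ channels, satisfies $|x|^2=1/2$, and is fixed by no nonzero translation. With $\sigma=\mathrm{ReLU}$ and $\sigma'(0)=0$, the network is
$$
z^1=W^1*x,\qquad z^{\ell+1}=W^{\ell+1}*\sigma(z^\ell).
$$
Every layer has $C$ channels and independent centered Gaussian weights of variance $2/\text{fan-in}$. The head reads $\sqrt2\,\sigma(z^L)$. Hidden layers use the rate $\eta$, and the first layer uses its μP rate $\eta C/C_0$.

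**Residual blocks.** The stem $z^0=W^0*x$ is initialized as above, and
$$
z^\ell=z^{\ell-1}+W^{\ell,m}*\sigma\big(\cdots W^{\ell,1}*\sigma(z^{\ell-1})\big),\qquad 1\le\ell\le L .
$$
Branch weights are centered Gaussians of variance $c/(LkC)$ and use the rate $\eta$. The head reads $z^L$. We put $\iota=0$ if the stem is frozen and $\iota=1$ if it is trained at its μP rate. When $\iota=1$, we assume that $x$ has nonzero spatial mean.

**Constants.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\Lambda,\mathcal K,x,R,m,c$. They never depend on $L$, $C$ or the layer index.

### 3.3 Sharp Laws for Convolutional Networks

**Theorem 1 (Uniform depth–width law).** *For all $L,C\ge2$, the CNN satisfies*
$$
\eta^\star\asymp\frac{(1+5/C)^{-L/2}}{\sqrt L\,\min(L,C)} .
$$

*Implication.* Along any sequence of networks, $\eta^\star\asymp L^{-3/2}$ if and only if $L/C$ is bounded. In particular, no correction of the form $1+O(1/C)$ holds uniformly in depth.

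**Theorem 2 (Exact constant).** *If $L\to\infty$ and $L/C\to0$, then $L^{3/2}\eta^\star\to\kappa$, where*
$$
\kappa=\frac Nk\sqrt{\frac{2688}{5N+93+2N(N+6)\bar R}} .
$$

*Implication.* The constant does not depend on the input or on the shape of the kernel. It does depend on $k$ and $N$, contrary to Theorem 1 of Zhang et al. (2025). With pooling, $k\kappa$ equals $\sqrt{24}$ at $N=1$ and tends to $\sqrt{1344}$ as $N\to\infty$.

For zero padding, let $\Lambda$ be a box, and let $\mathcal K=-\mathcal K$ contain $0$ and the unit vectors. Let $\varrho\in(0,1)$ be the largest eigenvalue of the matrix $\big(k^{-1}\mathbf 1\{r-p\in\mathcal K\}\big)_{p,r\in\Lambda}$.

**Theorem 3 (Zero padding).** *For all $L\geq 1$ and $C\ge10/(1-\varrho)$,*
$$
\eta^\star\gtrsim\sqrt L\,\varrho^{-L/2}.
$$
*The reverse bound holds if $R$ is positive definite.*

*Implication.* For a $3\times3$ kernel on an $n\times n$ image, $\varrho=\frac19\big(1+2\cos\frac\pi{n+1}\big)^2$. Boundary losses thus compound on the depth scale $n^2$. Theorems 1–3 are proved in Appendix B.

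### 3.4 Sharp Laws for ResNet Architectures

**Theorem 4 (ResNets at every width).** *For fixed $m\ge1$ and all $L,C\ge1$,*
$$
\eta^\star\asymp\frac1{L^{2-m}+\iota}.
$$

*Implication.* One-layer branches give $L^{-1}$, and two-layer branches give a rate of order one. No branch length gives $L^{-3/2}$. The case $m=N=k=1$ is the basic model behind Theorem 3 of Zhang et al. (2025), so that theorem fails. The proof is in Appendix C.

## 4 Conclusion

Under AM-μP, the $-3/2$ law describes circularly padded CNNs whose depth is at most proportional to their width. Greater depth, zero padding and depth-scaled residual branches each lead to a different law.

These results concern the linearized second-moment criterion at initialization, with one width and one kernel throughout the network. We ran no experiments. Zhang et al. report slopes near $-3/2$ for the best one-epoch learning rate of ResNets. Theorem 4 does not dispute those measurements, but shows that this criterion does not explain them.

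**Outlook.** We leave open the exact CNN constant when $L/C$ has a positive limit, and the regime in which the resolution grows with the depth.

## References

- B. Bordelon, L. Noci, M. Li, B. Hanin, C. Pehlevan (2024). Depthwise hyperparameter transfer in residual networks: dynamics and scaling limit. ICLR.
- W. Chen, J. Wu, Z. Wang, B. Hanin (2024). Principled architecture-aware scaling of hyperparameters. ICLR.
- L. Chizat, P. Netrapalli (2024). The feature speed formula. NeurIPS.
- Y. Cho, L. Saul (2009). Kernel methods for deep learning. NeurIPS.
- B. Hanin (2018). Which neural net architectures give rise to exploding and vanishing gradients? NeurIPS.
- B. Hanin, M. Nica (2020). Finite depth and width corrections to the neural tangent kernel. ICLR.
- S. Hayou, A. Doucet, J. Rousseau (2019). Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.
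- C. Jakub, M. Nica (2023). Depth degeneracy in neural networks. arXiv:2302.09712.
- S. Jelassi, B. Hanin, Z. Ji, S. Reddi, S. Bhojanapalli, S. Kumar (2023). Depth dependence of μP learning rates in ReLU MLPs. arXiv:2305.07810.
- M. Li, M. Nica (2024). Differential equation scaling limits of shaped and unshaped neural networks. TMLR.
- M. Matveev, P. Esser, G. Kutyniok, M. Seleznova (2026). Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624.
- M. Seleznova, G. Kutyniok (2022). Neural tangent kernel beyond the infinite-width limit. ICML.
- S. Wu, H. Zhang, X. Ma, S. Bian, Y. Zhang, X. Chen, W. Lin (2026). Hyperparameter transfer laws for non-recurrent multi-path neural networks. arXiv:2602.07494.
- L. Xiao, J. Pennington, S. Schoenholz (2020). Disentangling trainability and generalization in deep neural networks. ICML.
- G. Yang, E. Hu, et al. (2022). Tensor Programs V. arXiv:2203.03466.
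- G. Yang, D. Yu, C. Zhu, S. Hayou (2023). Tensor Programs VI. arXiv:2310.02244.
- H. Zhang, S. Wu, Y. Zhang, X. Chen, W. Lin (2025). Arithmetic-mean μP for modern architectures. arXiv:2510.04327.
- H. Zhang, S. Wu, Z. Che, X. Chen, W. Lin, Y. Zhang (2026). A unified merge calculus for learning-rate scaling on neural computation graphs. arXiv:2612.11518.

## Appendix A. Second Moments via a Tangent Chain

**Notation.** Put $\lambda=1+5/C$, and write $\|\cdot\|_\alpha$ for the $L^\alpha$ norm of a random variable. For feature maps $b,b'$, let $\langle b_p,b'_r\rangle$ be the channel average of the products, and set
$$
\langle b,b'\rangle=\operatorname{avg}_p\langle b_p,b'_p\rangle,\qquad
\langle b,b'\rangle_R=\operatorname{avg}_{p,r}R_{pr}\langle b_p,b'_r\rangle,\qquad
\bar b=\operatorname{avg}_pb_p .
$$
Since $\bar R\mathbf 1\mathbf 1^\top\preceq R\preceq NI$, we have $\bar R|\bar b|^2\le\langle b,b\rangle_R\le|b|^2$. If $b$ has nonnegative entries, then $|\bar b|^2\ge|b|^2/N$.

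The patch $\tilde b_p=(kC)^{-1/2}(b_{j,p+\tau})_{j\le C,\tau\in\mathcal K}$ carries the Euclidean dot product and norm. At the input, $C_0$ replaces $C$.

Let $(\mathcal Ah)(p)=k^{-1}\sum_{\tau\in\mathcal K}h(p+\tau)$. On matrices, $\mathcal A$ shifts both indices together. No nontrivial character of $\Lambda$ is constant on $\mathcal K$, so $\mathcal A$ has $\ell^2$ norm $\rho<1$ on functions of mean zero.

**Tangents.** Write $W=\sqrt{2/\text{fan-in}}\;w$, $a^0=\sqrt2x$ and $a^\ell=\sqrt2\sigma(z^\ell)$. In every layer the gradient step is $\Delta w=-\frac12\eta kC\,\nabla_w\mathcal L$. As in randomized trace estimation, take independent standard Gaussian directions $\xi,\xi'$ in $w$-space. Define
$$
u^\ell=\partial_\xi a^\ell,\qquad v^\ell=\partial_{\xi'}a^\ell,
$$
$$
q_\ell=|a^\ell|^2,\qquad\psi_\ell=\langle a^\ell,u^\ell\rangle,\qquad t_\ell=\langle u^\ell,v^\ell\rangle,\qquad\hat t_\ell=\langle\partial_\xi z^\ell,\partial_{\xi'}z^\ell\rangle .
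$$
We have $\mathcal L=-\langle y\otimes g,a^L\rangle$. For any function $F$ of the weights, and any $b,b'$ independent of $(y,g)$,
$$
\Delta F=-\tfrac12\eta kC\,\mathbb E_\xi[\partial_\xi F\,\partial_\xi\mathcal L],\qquad
\mathbb E_{y,g}\big[\langle y\otimes g,b\rangle\langle y\otimes g,b'\rangle\big]=\tfrac1C\langle b,b'\rangle_R. \tag{1}
$$

**Lemma 1 (Second-moment identity).** *We have $S_\ell=\frac14\eta^2k^2\Gamma_\ell$, where*
$$
\Gamma_\ell=C\,\mathbb E\big[\hat t_\ell\langle u^L,v^L\rangle_R\big].
$$
*This expression is monotone in $R$ for the semidefinite order.*

*Proof.* Write one factor of $|\Delta z^\ell|^2$ using $\xi$ and the other using $\xi'$, and apply (1). The result is linear in $R$ and is a second moment for every $R\succeq0$. ∎

Writing $\bar\Gamma=L^{-1}\sum_\ell\Gamma_\ell$, we obtain $\eta^\star=2/(k\sqrt{\bar\Gamma})$.

**One layer.** Let $\mathbb E_\ell$ condition on $w,\xi,\xi'$ in the first $\ell$ layers. We omit the index $\ell$ when it is clear. Conditionally, the channels of layer $\ell+1$ are independent copies of
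$$
Z_p=w\cdot\tilde a_p,\qquad P_p=w\cdot\tilde u_p+\xi\cdot\tilde a_p,\qquad Q_p=w\cdot\tilde v_p+\xi'\cdot\tilde a_p,
$$
with fresh standard Gaussian vectors $w,\xi,\xi'$. The new entries of $(a,u,v)$ are $\sqrt2D_p(Z_p,P_p,Q_p)$, where $D_p=\mathbf 1\{Z_p>0\}$.

The tangents vanish wherever $a$ does, so $\tilde a_p=0$ forces $Z_p=P_p=Q_p=0$. Flipping the signs of all fresh Gaussians therefore gives
$$
\mathbb E_\ell[2D_p\Phi]=\mathbb E_\ell\Phi \tag{2}
$$
for every even monomial $\Phi$ in these variables that contains $Z_p$, $P_p$ or $Q_p$. Also, if $A^{\rm av},B^{\rm av}$ are the channel averages of one-channel variables $A,B$, then
$$
\mathbb E_\ell[A^{\rm av}B^{\rm av}]=(1-\tfrac1C)\,\mathbb E_\ell A\;\mathbb E_\ell B+\tfrac1C\,\mathbb E_\ell[AB]. \tag{3}
$$

**Lemma 2 (Martingales and moments).**

*(a) The sequences $q_\ell,\psi_\ell,t_\ell$ are martingales, and $\mathbb E_\ell\hat t_{\ell+1}=t_\ell$.*

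*(b) We have $\lambda^\ell\lesssim\mathbb Eq_\ell^2\le\lambda^\ell$ and $\mathbb E|u^\ell|^4\le\ell^2\lambda^\ell$.*

*(c) We have $\mathbb Et_\ell^2+\mathbb E\hat t_\ell^2\lesssim C^{-1}\ell^2\min(\ell,C)\lambda^\ell$.*

*(d) For $\ell=O(C)$ and each fixed integer $\alpha\ge2$,*
$$
\|q_\ell\|_\alpha\lesssim1,\quad\big\||u^\ell|^2\big\|_\alpha\lesssim\ell,\quad\|t_\ell\|_\alpha\lesssim\ell^{3/2}C^{-1/2},\quad\|\hat t_\ell-t_\ell\|_\alpha\lesssim\ell C^{-1/2}.
$$

*Proof.* Part (a) follows from (2) and $\operatorname{avg}_p\tilde b_p\cdot\tilde b'_p=\langle b,b'\rangle$.

(b) By (2), $\chi=\operatorname{avg}_p2D_pP_p^2$ has conditional mean $|u|^2+q$. Each summand has conditional $L^2$ norm equal to $\sqrt6$ times its mean. Minkowski's inequality and (3) give
$$
\mathbb E_\ell|u^{\ell+1}|^4\le\lambda(|u|^2+q)^2,\qquad\text{and likewise}\qquad\mathbb E_\ell q_{\ell+1}^2\le\lambda q^2 .
$$
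The upper bounds follow by induction from $q_0=1$ and $u^0=0$.

For the lower bound, convexity gives $\operatorname{avg}_p\sigma(Z_p)\ge\sigma(\bar Z)$, where $\bar Z\sim\mathcal N(0,|\bar a|^2)$. Hence $\mathbb E_\ell|\bar a^{\ell+1}|^4\ge\lambda|\bar a^\ell|^4$ by (3). Now use $q_\ell\ge|\bar a^\ell|^2$ and $|\bar a^1|^2\ge q_1/N$.

(c) The variables $t_{\ell+1}$ and $\hat t_{\ell+1}$ are channel averages. By (b), their expected conditional variances are $O((\ell+1)^2\lambda^\ell/C)$. Sum these, using $\sum_{h<\ell}\lambda^h\le\min(\ell,C)\lambda^\ell$.

(d) Expand the $\alpha$-th power of a channel average. Only a fraction $O(1/C)$ of the terms repeat a channel, and $\mathbb E_\ell\chi^\alpha\lesssim(\mathbb E_\ell\chi)^\alpha$. Thus $\mathbb E_\ell|u^{\ell+1}|^{2\alpha}\le(1+O(1/C))(|u|^2+q)^\alpha$, and similarly for $q$. This gives the first two bounds.

Burkholder's inequality gives $\|\sum X_i\|_\alpha^2\lesssim\sum\|X_i\|_\alpha^2$ for martingale differences. The variable $t_\ell$ is a sum of $C\ell$ centered channel contributions, each of norm $O(\ell/C)$. The difference $\hat t_\ell-t_\ell$ is a sum of $C$ such contributions. ∎

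Let $\theta_{pr}$ be the angle between $\tilde a_p$ and $\tilde a_r$, set to $0$ if either vanishes. Let $\Pi=\Pi_{pr}$ be the projection onto their span. Put $\varphi(\theta)=\sin\theta-\theta\cos\theta$. The arc-cosine formula of Cho and Saul (2009) reads
$$
\mathbb E_\ell[2\sigma(Z_p)\sigma(Z_r)]=\tilde a_p\cdot\tilde a_r+\tfrac1\pi|\tilde a_p||\tilde a_r|\varphi(\theta_{pr}). \tag{4}
$$
Since $\varphi'(\theta)=\theta\sin\theta$, we have $\frac13\sin^3\theta\le\varphi(\theta)\le\frac13\theta^3$ on $[0,\pi]$.

**Lemma 3 (Two gates).** *We have*
$$
\Big|\mathbb E_\ell[2D_pD_rP_pQ_r]-\big(1-\tfrac{\theta_{pr}}\pi\big)\mathbb E_\ell[P_pQ_r]\Big|\le\theta_{pr}\,|\Pi\tilde u_p|\,|\Pi\tilde v_r| .
$$
*The same holds with $(P,u)$ in place of $(Q,v)$.*

*Proof.* We may assume that both patches are nonzero. The gates depend only on $\Pi w$, and $\mathbb E_\ell[2D_pD_r]=1-\theta/\pi$. The parts of $P_p,Q_r$ independent of $\Pi w$ therefore contribute nothing to the difference.

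It remains to treat $\Phi=(w\cdot\Pi\tilde u_p)(w\cdot\Pi\tilde v_r)$. The identity $2D_pD_r=D_p+D_r-|D_p-D_r|$ and sign symmetry give
$$
\mathbb E_\ell[2D_pD_r\Phi]=\mathbb E_\ell\Phi-\mathbb E_\ell\big[|D_p-D_r|\,\Phi\big].
$$
The event $D_p\ne D_r$ has probability $\theta/\pi$. It is independent of $|\Pi w|^2$, whose mean is at most $2$. The total error is thus at most $(3\theta/\pi)|\Pi\tilde u_p||\Pi\tilde v_r|$. ∎

## Appendix B. Proof of the Scaling Laws for Convolutional Networks

### B.1 Alignment of Positions

Let $d_\ell=q_\ell-|\bar a^\ell|^2$ be the spatial variance of the activations.

**Lemma 4 (Alignment at every width).** *For $\ell\ge1$ and $C\ge2$, we have $\mathbb E[d_\ell q_\ell]\lesssim\ell^{-2}\lambda^\ell$.*

*Proof.* The state $q=0$ is absorbing, so consider a step from $q>0$. Put $b=a-\bar a$ and $h=\mathcal A\langle\bar a,b_\cdot\rangle$. Then
$$
\tilde a_p\cdot\tilde a_r=|\bar a|^2+h(p)+h(r)+\tilde b_p\cdot\tilde b_r .
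$$
These four terms are orthogonal on $\Lambda^2$, so their sum has mean square at most $|\bar a|^4+2\rho^2|\bar a|^2d+d^2$. Subtracting this from $q^2$ gives
$$
\operatorname{avg}_{p,r}|\tilde a_p|^2|\tilde a_r|^2\sin^2\theta_{pr}\ge2(1-\rho^2)|\bar a|^2d\gtrsim qd .
$$
Some pair therefore has $|\tilde a_p||\tilde a_r|\sin\theta_{pr}\gtrsim\sqrt{qd}$, while $|\tilde a_p||\tilde a_r|\le Nq$. By (4), for some $c_1>0$,
$$
\mathbb E_\ell d_{\ell+1}=d-\tfrac1\pi\operatorname{avg}_{p,r}|\tilde a_p||\tilde a_r|\varphi(\theta_{pr})\le d-c_1d^{3/2}q^{-1/2}.
$$

Next, $d_{\ell+1}$ is the channel average of $\operatorname{avg}_{p,r}(\sigma(Z_p)-\sigma(Z_r))^2$. We use the identity
$$
|Z_p-Z_r|=|\sigma(Z_p)-\sigma(Z_r)|+|\sigma(-Z_p)-\sigma(-Z_r)|. \tag{5}
$$
Together with symmetry, it gives $\mathbb E_\ell(\sigma(Z_p)-\sigma(Z_r))^4\le\frac32|\tilde a_p-\tilde a_r|^4$. The one-channel variables for $d_{\ell+1}$ and $q_{\ell+1}$ thus have conditional $L^2$ norms at most $\sqrt6d$ and $\sqrt6q$. By (3),
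$$
\mathbb E_\ell[d_{\ell+1}q_{\ell+1}]\le\lambda dq-\tfrac12c_1d^{3/2}q^{1/2}.
$$
Let $\omega_\ell=\lambda^{-\ell}\mathbb E[d_\ell q_\ell]\le1$. Hölder's inequality gives $\mathbb E[dq]\le(\mathbb E[d^{3/2}q^{1/2}])^{2/3}(\mathbb Eq^2)^{1/3}$. With Lemma 2(b), we obtain $\omega_{\ell+1}\le\omega_\ell-c_2\omega_\ell^{3/2}$ for some $c_2>0$. Hence $\omega_\ell^{-1/2}$ increases by at least $c_2/2$ at each step. ∎

In the rest of B.1 and in B.2, we let $L\to\infty$ and $L/C\to0$. Put $\ell_0=\lceil L^{3/4}\rceil$.

**Lemma 5 (Angle law).** *There is an event $\mathcal G$ of probability $1-o(1)$ on which, for $\ell_0\le\ell\le L$,*
$$
\theta^\ell_{pr}=\frac{3\pi+o(1)}\ell\quad(p\ne r),\qquad\tilde a^\ell_p\cdot\tilde a^\ell_r=1+o(1)\quad(\text{all }p,r).
$$
*The $o(1)$ terms have deterministic bounds that are uniform in $\ell$.*

*Proof.* Fix a shift $s\ne0$, of which there are finitely many. Define
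$$
e(p)=|a_p-a_{p+s}|^2,\qquad n(p)=|a_p|^2-|a_{p+s}|^2 .
$$
The assumption on $x$ gives $\bar e_0>0$. With $\theta=\theta_{p,p+s}$, the law of cosines and (4) give
$$
\mathcal Ae(p)=(|\tilde a_p|-|\tilde a_{p+s}|)^2+2|\tilde a_p||\tilde a_{p+s}|(1-\cos\theta), \tag{6}
$$
$$
\mathbb E_\ell e_{\ell+1}(p)=\mathcal Ae(p)-\tfrac2\pi|\tilde a_p||\tilde a_{p+s}|\varphi(\theta),\qquad\mathbb E_\ell n_{\ell+1}=\mathcal An. \tag{7}
$$
By (5) and (7), $\mathbb E_\ell\bar e_{\ell+1}=(1-\delta_\ell)\bar e_\ell$ with $0\le\delta_\ell\le\frac12$.

*The event.* Let $\mathcal M_\ell=\prod_{h<\ell}\bar e_{h+1}/\mathbb E_h\bar e_{h+1}$, with $0/0=1$. Each factor has conditional mean $1$ and conditional variance $O(1/C)$. The following hold with probability $1-o(1)$.

1. We have $q_\ell=1+o(1)$ and $\mathcal M_\ell=1+o(1)$ for all $\ell\le L$. This is Doob's inequality, since both martingales have variance $O(L/C)$.
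2. At every step, $|a^{\ell+1}_p|^2$, $e_{\ell+1}(p)$ and $n_{\ell+1}(p)$ differ from their conditional means by at most $C^{-1/4}$ times $q$, $\bar e$ and $\sqrt{q\bar e}$, respectively. Up to constants, these scales bound the one-channel $L^4$ norms. Each failure therefore has probability $O(1/C)$, and a union bound applies.
3. At $\ell_1=\lceil\sqrt L\rceil$, we have $\bar e_{\ell_1}\le4d_{\ell_1}=o(1)$, by Lemma 4 and item 1.

Work on this event. The sequence $\zeta_\ell=\bar e_\ell/\mathcal M_\ell=(1+o(1))\bar e_\ell$ satisfies $\zeta_{\ell+1}=(1-\delta_\ell)\zeta_\ell$.

*A crude bound.* By item 2 and the contraction of $\mathcal A$, we have $|a_p^\ell|^2=1+O(\rho^\ell)+o(1)$. Beyond a fixed layer, all $|\tilde a_p|^2$ thus lie in $[\frac12,2]$. There (6) and (7) give $\theta^2\lesssim\zeta_\ell$ and $\delta_\ell\lesssim\zeta_\ell^{1/2}$, so $\zeta_\ell^{-1/2}$ has bounded increments. Up to that layer, $\zeta_\ell\ge2^{-\ell}\bar e_0$. Hence $\zeta_\ell^{-1/2}\lesssim\ell+1$ throughout.

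*The sharp rate.* For $\ell\ge\ell_1$, monotonicity and item 3 give $\zeta_\ell=o(1)$. By (7) and item 2, $\bar e_{\ell+1}/\bar e_\ell=1+o(1)$. Moreover, both $e/\bar e-1$ and $n/\sqrt{\bar e}$ obey a recursion $h_{\ell+1}=\mathcal Ah_\ell+o(1)$. Both are bounded and have mean zero, so both are $o(1)$ for $\ell\ge2\ell_1$.

For such $\ell$, (6) gives $\theta^2=(1+o(1))\zeta_\ell$. Then (7) gives $\delta_\ell=(\frac2{3\pi}+o(1))\zeta_\ell^{1/2}$, so
$$
\zeta_{\ell+1}^{-1/2}-\zeta_\ell^{-1/2}=\tfrac1{3\pi}+o(1).
$$
Sum from $2\ell_1$, where $\zeta^{-1/2}=O(\sqrt L)=o(\ell_0)$. This gives the angle estimate. The second estimate follows because all patch norms tend to $1$. ∎

Given the weights, $u^\ell$ and $v^\ell$ are independent centered Gaussians. Let $\Sigma_\ell$ be their common covariance operator for $\langle\cdot,\cdot\rangle$. For any operator $B$ determined by the weights,
$$
\mathbb E[\langle u,Bv\rangle^2\mid w]=\operatorname{tr}(B^\top\Sigma B\Sigma)\le\|B\|_{\rm op}^2\operatorname{tr}\Sigma^2=\|B\|^2_{\rm op}\,\mathbb E[t^2\mid w]. \tag{8}
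$$

**Lemma 6 (No dominant tangent direction).** *For $\ell\le C$, we have $\mathbb E|\Pi_{pr}\tilde u^\ell_p|^2\lesssim\ell^{5/3}C^{-2/3}$.*

*Proof.* The projection has rank at most two and is determined by the weights. The left side is therefore $O(\mathbb E\|\Sigma_\ell\|_{\rm op})$, and it suffices to show $\mathbb E\operatorname{tr}\Sigma_\ell^3\lesssim\ell^5/C^2$.

Take tangents $u_1,u_2,u_3$ in three independent directions. Put $t_{ij}=\langle u_i,u_j\rangle$ and $T=t_{12}t_{23}t_{31}$, so that $\mathbb ET=\mathbb E\operatorname{tr}\Sigma^3\ge0$. Let $H_{ij}=\operatorname{avg}_p2D_pP^i_pP^j_p$ be the one-channel variables for the next layer. Sorting triples of channels by their coincidences gives
$$
\mathbb ET_{\ell+1}=\frac{(C-1)(C-2)}{C^2}\mathbb ET_\ell+\frac{3(C-1)}{C^2}\mathbb E\big[t_{12}\,\mathbb E_\ell[H_{23}H_{31}]\big]+\frac{\mathbb E[H_{12}H_{23}H_{31}]}{C^2}.
$$
The last numerator is $O((\ell+1)^3)$ by Lemma 2(d).

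In $\mathbb E_\ell[H_{23}H_{31}]$, the fresh directions $\xi_1,\xi_2$ average out. What remains is a bilinear form $\langle u_1,Bu_2\rangle$. Here $B$ depends only on $(a,u_3)$, and Hölder's inequality gives $\|B\|_{\rm op}\lesssim|u_3|^2+q$. Conditioning on the weights and $u_3$,
$$
\mathbb E[t_{12}\langle u_1,Bu_2\rangle]=\mathbb E\operatorname{tr}(\Sigma B\Sigma)\lesssim\mathbb E[(|u_3|^2+q)\,t_{12}^2]\lesssim\ell^4/C .
$$
Thus $\mathbb ET_{\ell+1}\le\mathbb ET_\ell+O((\ell+1)^4/C^2)$, with $T_0=0$. ∎

### B.2 The Exact Constant

Put $\nu=L^{3/2}C^{-1/2}=o(L)$, and define the $N\times N$ matrices
$$
U^\ell_{pr}=\langle u^\ell_p,u^\ell_r\rangle,\qquad V^\ell_{pr}=\langle u^\ell_p,v^\ell_r\rangle .
$$
All matrix estimates below are entrywise. By (8) and Lemma 2(d), $\|V^\ell\|_2\lesssim\ell^{3/2}C^{-1/2}$.

Let $\mathcal T_{h,\ell}$ apply $\mathcal A^{\ell-h}$ and then multiply the off-diagonal entries by $(h/\ell)^3$. These maps are contractions in the maximum norm. They compose correctly, because $\mathcal A$ preserves the difference of the two indices.

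**Linearized recursions.** Let $M^{\ell+1}=V^{\ell+1}-\mathbb E_\ell V^{\ell+1}$. Since $\mathbb E_\ell[P_pQ_r]=(\mathcal AV^\ell)_{pr}$, Lemmas 3, 5 and 6 give, for $\ell_0\le\ell<L$,
$$
V^{\ell+1}=\mathcal T_{\ell,\ell+1}V^\ell+M^{\ell+1}+\mathcal E^\ell,\qquad
\mathbb E\big[|\mathcal E^\ell|\mathbf 1_{\mathcal G}\big]\le o(1)(\ell/C)^{1/2}+O\big((\ell/C)^{2/3}\big).
$$
These error bounds sum to $o(\nu)$, and $\|V^{\ell_0}\|_2=o(\nu)$. Therefore
$$
V^L=\sum_{\ell_0<h\le L}\mathcal T_{h,L}M^h+o(\nu) \tag{9}
$$
in probability. Each $M^h$ has $L^2$ norm $O(LC^{-1/2})$, so the martingale sum and the remainder are $O(\nu)$ in $L^2$. Hence (9) also holds in $L^{4/3}$.

For $U$, we have $\mathbb E_\ell[P_pP_r]=(\mathcal AU^\ell)_{pr}+\tilde a_p\cdot\tilde a_r$. The same lemmas give a recursion of the same form, with the additional source $\mathbf 1\mathbf 1^\top$. Its errors on $\mathcal G$ sum to $o(L)$ in $L^1$. Its martingale part is $O(\nu)$ in $L^2$, and $U^{\ell_0}=o(L)$ in $L^2$.

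Since $\sum_{h\le\ell}(h/\ell)^3=\ell/4+O(1)$, we conclude that
$$
U^\ell=\ell\,\Omega+o(L),\qquad\Omega_{pp}=1,\qquad\Omega_{pr}=\tfrac14\quad(p\ne r). \tag{10}
$$
This holds in probability, uniformly over $\ell_0\le\ell\le L$. Lemma 2(d) upgrades it to $L^2$. It also holds for the Gram matrix of $v$.

**Quadratic covariation.** For $\ell_0\le h<L$, independence of the channels gives
$$
C\,\mathbb E\big[(t_{h+1}-t_h)M^{h+1}_{pr}\big]=\operatorname{avg}_s\mathbb E[4D_sD_pD_rP_sQ_sP_pQ_r]-\mathbb E[t_hV^{h+1}_{pr}].
$$
The last term is $O(\nu^2)=o(L^2)$. By Lemma 5, the three gates agree with probability $1-o(1)$. Replacing their product by $D_s$ thus costs $o(L^2)$, by Cauchy–Schwarz and Lemma 2(d). Then (2) leaves $2\mathbb E[P_sQ_sP_pQ_r]$.

Apply Wick's formula conditionally. The two pairings that match a $P$ with a $Q$ contribute $O(\nu^2)$. The remaining pairing is given by (10), so
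$$
C\,\mathbb E\big[(t_{h+1}-t_h)M^{h+1}\big]=2h^2\,\Omega^2/N+o(L^2). \tag{11}
$$
The matrix $\Omega^2/N$ has diagonal entries $\frac{N+15}{16N}$ and off-diagonal entries $\frac{N+6}{16N}$. In particular, $\mathcal A$ fixes it.

**Summation.** By Lemma 2(d), replacing $\hat t_\ell$ by $t_\ell$ changes $\Gamma_\ell$ by $o(C\nu^2)=o(L^3)$. Since $\|t_\ell\|_4\lesssim\nu$, the remainder in (9) also contributes $o(L^3)$. Orthogonality of martingale differences and (11) now give, uniformly in $\ell\le L$,
$$
\Gamma_\ell=2\sum_{h\le\ell}h^2\left[\frac{N+15}{16N^2}+\Big(\bar R-\frac1N\Big)\frac{N+6}{16N}\Big(\frac hL\Big)^3\right]+o(L^3).
$$
Average over $\ell$, using $\int_0^1(1-s)s^2\,ds=\frac1{12}$ and $\int_0^1(1-s)s^5\,ds=\frac1{42}$. This yields
$$
\boxed{\ \frac{\bar\Gamma}{L^3}\longrightarrow\frac{5N+93+2N(N+6)\bar R}{672N^2}\ }
$$
and proves Theorem 2. ∎

### B.3 All Depths and Widths

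**Lemma 7 (Radial part of the tangent).** *For all $C\ge2$ and all $\ell$ larger than a constant,*
$$
\mathbb E\psi_\ell^2\gtrsim\ell\min(1,\ell/C)\,\lambda^\ell .
$$

*Proof.* Let $n=\lfloor\delta\ell\rfloor$ for a small constant $\delta\le\frac12$, and set $\xi=0$ in the first $\ell-n$ layers. This can only decrease $\mathbb E\psi_\ell^2$: given the weights, different layers contribute independent centered terms to $\psi_\ell$.

Consider the step from a layer $j$ with $\ell-n\le j<\ell$. Put $b=|u|^2+q$ and $\varepsilon=b\sqrt{dq}$. The induction in Lemma 2(b) gives $\|b\|_2\le n\lambda^{j/2}$. Lemma 4 then gives $\mathbb E\varepsilon\lesssim\delta\lambda^j$.

The quantities $q_{j+1}$, $|\bar u^{j+1}|^2$ and $\psi_{j+1}$ are the channel averages of
$$
A=\operatorname{avg}_p2\sigma(Z_p)^2,\qquad B=2(\operatorname{avg}_pD_pP_p)^2,\qquad H=\operatorname{avg}_p2\sigma(Z_p)P_p .
$$
Define $A_0,B_0,H_0$ by replacing every $Z_p$ with $\bar Z$, also inside the gates. Then $A_0B_0=H_0^2$.

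In conditional $L^2$, we have $A-A_0=O(\sqrt{dq})$ and $H-H_0=O(\sqrt{db})$. Also $B,B_0=O(b)$ and $H,H_0=O(\sqrt{qb})$. If $B\ne B_0$, then some gate differs from that of $\bar Z$, which forces $A_0\le2\max_p(Z_p-\bar Z)^2$. Consequently, both $\mathbb E_j[AB]$ and $\mathbb E_jH^2$ lie within $O(\varepsilon)$ of
$$
\mathbb E_jH_0^2=2|\bar a|^2(|\bar u|^2+|\bar a|^2)+4\langle\bar a,\bar u\rangle^2=2q|\bar u|^2+2q^2+4\psi^2+O(\varepsilon).
$$
Every patch is within $\sqrt{Nd}$ of the mean patch, whose norm is at least $\sqrt{q/N}$. Thus $q\,\theta_{pr}\lesssim\sqrt{dq}$, and Lemma 3 gives $q\,\mathbb E_jB=q|\bar u|^2+q^2+O(\varepsilon)$.

Let $X_j=\mathbb E[q_j|\bar u^j|^2]$ and $Y_j=\mathbb E\psi_j^2$. By (3),
$$
X_{j+1}=(1+\tfrac1C)X_j+\tfrac4CY_j+(1+\tfrac1C)\mathbb Eq_j^2+O(\delta\lambda^j),
$$
$$
Y_{j+1}=\tfrac2CX_j+(1+\tfrac3C)Y_j+\tfrac1C\big(2\mathbb Eq_j^2+O(\delta\lambda^j)\big).
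$$
By Lemma 2(b), we can fix $\delta$ so that the source term in the first line is $\gtrsim\lambda^j$ and that in the second is nonnegative.

The coefficient matrix has nonnegative entries. Its eigenvectors are $(1,1)$ and $(2,-1)$, with eigenvalues $\lambda$ and $1-1/C$. The lower left entry of its $i$-th power is therefore $\frac13(\lambda^i-(1-1/C)^i)$. For $n\ge2$, it follows that
$$
Y_\ell\gtrsim\lambda^\ell\sum_{i<n}(1-e^{-i/C})\gtrsim\lambda^\ell\,n\min(1,n/C).\qquad∎
$$

**Proof of Theorem 1.** We must show that
$$
\boxed{\ \bar\Gamma\asymp L\min(L,C)^2\lambda^L\ } \tag{12}
$$

*Upper bound.* Since $R\preceq NI$, Lemmas 1 and 2 give
$$
\Gamma_\ell\le C\,\mathbb E[\hat t_\ell t_L]=C\,\mathbb E[\hat t_\ell t_\ell]\lesssim\ell^2\min(\ell,C)\lambda^\ell .
$$
Now use $\sum_{\ell\le L}\lambda^\ell\lesssim\min(L,C)\lambda^L$.

*Lower bound.* Suppose that the ratio of the left side of (12) to the right side tends to zero along a sequence $(L,C)$. After passing to a subsequence, one of three cases holds. Each gives a contradiction.

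(i) *$L$ is constant.* By (1), $\mathbb E\langle y\otimes g,\Delta a^L\rangle=\frac12\eta k\,\mathbb E\langle u^L,u^L\rangle_R$. We have $\mathbb E|y\otimes g|^2=1$ and $|\Delta a^\ell|^2\le2|\Delta z^\ell|^2$. Cauchy–Schwarz therefore gives $2\Gamma_L\ge(\bar R\,\mathbb E|\bar u^L|^2)^2$.

Keeping only the last layer of $\xi$ and using $a^{L-1}\ge0$,
$$
\mathbb E|\bar u^L|^2\ge2\,\mathbb E\big|\operatorname{avg}_pD_p\tilde a_p^{L-1}\big|^2\ge1/N .
$$
So $\bar\Gamma$ is bounded below, while the right side of (12) is bounded.

(ii) *$L\to\infty$ and $L/C\to0$.* By Theorem 2, the ratio has a positive limit.

(iii) *$L\to\infty$ and $L/C\ge\epsilon>0$.* Here constants may depend on $\epsilon$. By (1),
$$
\mathbb E[\langle a^\ell,\Delta a^\ell\rangle\mathcal L]=-\tfrac12\eta k\,\mathbb E[\psi_\ell\langle a^L,u^L\rangle_R],\qquad
\mathbb E[q_\ell\mathcal L^2]\le\frac{\mathbb E[q_\ell q_L]}C\le\frac{\lambda^\ell}C .
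$$
Cauchy–Schwarz yields
$$
\Gamma_\ell\ge\tfrac12C\lambda^{-\ell}\big(\mathbb E[\psi_\ell\langle a^L,u^L\rangle_R]\big)^2. \tag{13}
$$
All row averages of $R$ equal $\bar R$. Replacing $a^L$ by its spatial mean thus shows that $\langle a^L,u^L\rangle_R=\bar R\psi_L+O(\sqrt{d_L}\,|u^L|)$. Since $d_L\le q_L$, Lemmas 2(b) and 4 give $\mathbb E[d_L|u^L|^2]\lesssim\lambda^L$. As $\psi$ is a martingale,
$$
\mathbb E[\psi_\ell\langle a^L,u^L\rangle_R]\ge\bar R\|\psi_\ell\|_2^2-O\big(\lambda^{L/2}\|\psi_\ell\|_2\big).
$$
Take $L-\ell\le\min(L/2,C)$. Then $\lambda^\ell\asymp\lambda^L$, and Lemma 7 gives $\|\psi_\ell\|_2^2\gtrsim L\lambda^L$. The error term is negligible for large $L$, so (13) gives $\Gamma_\ell\gtrsim CL^2\lambda^L$. Summing over these $\ell$ yields $\bar\Gamma\gtrsim LC\min(L,C)\lambda^L$, which bounds the ratio away from zero. ∎

### B.4 Zero Padding

Extend all feature maps by zero. Then $\mathcal A$ is the symmetric irreducible matrix defining $\varrho$. Let $\varpi>0$ be its Perron eigenvector, normalized to sum to one, so that $\sum_p\varpi_p\mathcal Ah(p)=\varrho\sum_p\varpi_ph(p)$.

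Use the weights $\varpi_p$ in place of the uniform average in $\langle\cdot,\cdot\rangle$. This changes $S_\ell$ by a bounded factor. Divide the features and tangents at layer $\ell$ by $\varrho^{\ell/2}$. Apart from the lower bound in (b), the proof of Lemma 2(a)–(c) used only that $\mathcal A$ preserves the spatial average. It therefore applies to the rescaled variables, with $q_0\asymp1$.

For the covariance $R_0=N^2\operatorname{diag}(\varpi)$, Lemma 1 gives, in the rescaled variables,
$$
\Gamma_\ell=C\varrho^{\ell+L}\,\mathbb E[\hat t_\ell t_\ell]\lesssim\varrho^L\ell^3(\lambda\varrho)^\ell .
$$
The assumption on $C$ gives $\lambda\varrho\le(1+\varrho)/2$, so $\sum_\ell\Gamma_\ell\lesssim\varrho^L$. In the first layer, $Z,P,Q$ are independent, and hence
$$
\Gamma_1=\varrho^{L-1}\sum_{p,r}\varpi_p\varpi_r(\tilde a^0_p\cdot\tilde a^0_r)^2\gtrsim\varrho^L .
$$
Thus $\bar\Gamma\asymp\varrho^L/L$ for $R_0$. Every $R$ is bounded above by a multiple of $R_0$. A positive definite $R$ is also bounded below by a positive multiple. Monotonicity in $R$ proves Theorem 3. ∎

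## Appendix C. Proof of the Scaling Law for ResNets

Put $\beta^2=c/(2L)$, $\gamma=\beta^{2m}$ and $b=\gamma L+\iota\beta^2$. Then $\gamma L\le b\lesssim1$. Write each branch weight as $\beta\sqrt{2/(kC)}\,w$. By homogeneity, a block maps $z$ to $z+\sqrt\gamma F$. Here $F$ is the $m$-th pre-activation of the chain in Appendix A, started from $\sqrt2\sigma(z)$.

Give $\xi,\xi'$ variance $1$ on the branches and variance $\iota\beta^2$ on the stem. In this appendix, set $u=\partial_\xi z$, $v=\partial_{\xi'}z$, $q=|z|^2$ and $t=\langle u,v\rangle$. Equation (1) holds with $\eta/\beta^2$ in place of $\eta$, so
$$
S_\ell=\frac{\eta^2k^2}{4\beta^4}\Gamma_\ell,\qquad\Gamma_\ell=C\,\mathbb E[t_\ell\langle u^L,v^L\rangle_R]\le C\,\mathbb E[t_\ell t_L].
$$
Write $F_u=\partial_\xi F$ and $F_v=\partial_{\xi'}F$. Given the earlier blocks, the triple $(F,F_u,F_v)$ is symmetric, by a sign flip in the last layer. In particular, $z^\ell$ and $u^\ell$ are martingales.

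**Lemma 8 (Upper bound).** *For $\ell\le L$, we have $\|q_\ell\|_3\lesssim1$, $\||u^\ell|^2\|_3\lesssim b$ and $\mathbb Et_\ell^2\lesssim b^2/C$. Hence $\Gamma_\ell\lesssim b^2$.*

*Proof.* Apply the one-layer moment estimates from the proof of Lemma 2 to the $m$ layers of a branch. In conditional $L^3$, they give $|F|^2=O(q)$ and $|F_u|^2=O(|u|^2+q)$. Expanding and dropping the odd terms gives
$$
\mathbb E|z+\sqrt\gamma F|^6\le\mathbb E(q+5\gamma|F|^2)^3,
$$
and likewise for $u$. Therefore
$$
\|q_{\ell+1}\|_3\le(1+O(\gamma))\|q_\ell\|_3,\qquad
\big\||u^{\ell+1}|^2\big\|_3\le(1+O(\gamma))\big\||u^\ell|^2\big\|_3+O(\gamma)\|q_\ell\|_3 .
$$
The initial values are $O(1)$ and $O(\iota\beta^2)$. This proves the first two bounds.

For the overlap,
$$
t_{\ell+1}=t_\ell+\sqrt\gamma\big(\langle u,F_v\rangle+\langle F_u,v\rangle\big)+\gamma\langle F_u,F_v\rangle .
$$
By Lemma 2(a), its conditional mean is $t_\ell+2\gamma\langle u,\sigma'(z)v\rangle$. By (8), this has $L^2$ norm at most $(1+2\gamma)\|t_\ell\|_2$.

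The channels of the last branch layer are conditionally independent and centered. Hence $\mathbb E\langle u,F_v\rangle^2\le C^{-1}\mathbb E[|u|^2|F_v|^2]\lesssim b/C$. Also, $\langle F_u,F_v\rangle$ differs from its conditional mean by $m$ martingale increments, each with second moment $O(1/C)$. Thus
$$
\mathbb Et_{\ell+1}^2\le(1+2\gamma)^2\,\mathbb Et_\ell^2+O\big((\gamma b+\gamma^2)/C\big).
$$
Since $\mathbb Et_0^2\lesssim\iota\beta^4/C$, iteration gives $\mathbb Et_\ell^2\lesssim b^2/C$. ∎

**Lemma 9 (Lower bound).** *For $L/2\le\ell\le L$, we have $\Gamma_\ell\gtrsim b^2$.*

*Proof.* By (1) and the martingale property,
$$
\mathbb E\langle y\otimes g,\Delta z^\ell\rangle=\frac{\eta k}{2\beta^2}\mathbb E\langle u^\ell,u^L\rangle_R=\frac{\eta k}{2\beta^2}\mathbb E\langle u^\ell,u^\ell\rangle_R .
$$
Cauchy–Schwarz gives $\Gamma_\ell\ge(\bar R\,\mathbb E|\bar u^\ell|^2)^2$.

Let $a\ge0$ be the input to the last layer of a branch in the normalized chain. The part of $\xi$ in that layer contributes $\mathbb E|\bar a|^2\ge\mathbb E|a|^2/N$ to $\mathbb E|\bar F_u|^2$. Lemma 2(a) and Jensen's inequality for the martingale $z$ give
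$$
\mathbb E|a|^2=2\mathbb E|\sigma(z)|^2\ge2\mathbb E|\sigma(z^0)|^2=1 .
$$
The increments of $\bar u$ are orthogonal, so $\mathbb E|\bar u^\ell|^2\ge2\iota\beta^2|\bar x|^2+\gamma\ell/N\gtrsim b$. ∎

The two lemmas give $\bar\Gamma\asymp b^2$, and therefore
$$
\boxed{\ \eta^\star\asymp\beta^2/b\asymp(L^{2-m}+\iota)^{-1}\ }
$$
This proves Theorem 4. ∎

## Appendix D. On the Loss and the Batch

**Squared loss.** For $\frac12\operatorname{avg}_p(f_p-y_p)^2$, the update is $\sum_p(y_p-f_p)\Delta_p$. Here $\Delta_p$ is the update under $\mathcal L$ when $y$ is the $p$-th unit vector. The labels are centered, so the cross term in the second moment vanishes.

Given $w$, both $f_r$ and $\Delta_p$ are linear in $g$. Hence $\mathbb E_g[f_r^2|\Delta_p|^2]\le3\,\mathbb E_gf_r^2\;\mathbb E_g|\Delta_p|^2$. By Cauchy–Schwarz and (1), $\Gamma_\ell$ increases by a nonnegative amount of at most $3\mathbb E[q_L\hat t_\ell t_L]$, where $\hat t=t$ for ResNets.

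For CNNs with $L=O(C)$, this is $O(L^3/C)$ by Lemma 2(d). For ResNets, it is $O(b^2)$ by Lemma 8. So Theorems 2 and 4 hold for the squared loss, as does Theorem 1 in the range $L=O(C)$.

**Cross-entropy.** Take a pooled head with a fixed number $n\ge2$ of classes, independent readout vectors, and a uniformly random label. The logit gradient $e$ sums to zero and has squared Euclidean norm at most $2$. Its covariance over the label is $J/n$, where $J$ is the projection onto vectors of sum zero.

Thus $J/n\preceq\mathbb E_y[ee^\top]\preceq2J$ for every value of the weights. Consequently, $S_\ell$ lies between $(n-1)/n$ and $2(n-1)$ times its value for $\mathcal L$. Theorems 1 and 4 therefore hold for cross-entropy over their full ranges of $L$ and $C$.

**Mini-batches.** Take a fixed batch of $B$ admissible inputs with independent labels, average $\mathcal L$ over the batch, and average $S_\ell$ over the same inputs. Then $\Gamma_\ell=B^{-3}\sum_{i,j}\Gamma_\ell(x_i;x_j)$, where the $(i,j)$ term measures the effect on $x_i$ of a step on $x_j$.

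Each term is nonnegative and at most $C\|\hat t_\ell(x_i)\|_2\|t_\ell(x_j)\|_2$. The upper bounds above therefore persist, and the diagonal terms supply the lower bounds. Theorems 1 and 4 hold with constants that also depend on the batch.
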